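# Identifying Linear Gaussian Causal Models in Fixed Dimension using Spectral Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear relation between two Gaussian vectors fits the data equally well in both directions. The trace method breaks this tie by assuming that the mechanism is oriented at random. Its guarantees rest on high dimension, and the case of noisy models in fixed dimension was left to simulation. We settle this case for full-rank mechanisms with random left and right singular vectors, allowing arbitrary spectra for the cause, the mechanism and the noise. We define an explicit function of the three spectra, the *asymmetry*, and prove that in fixed dimension the direction can be certified with vanishing error if and only if the asymmetry diverges. One tuning-free statistic achieves this. For variables of equal dimension, it selects the direction whose matrices are better conditioned, a chi-squared law bounds its null tail for all spectra, and its Type I error exponent is optimal within a factor of two. With widely separated eigenvalues, dimension three suffices at every noise level, including models on which the trace method is no better than a coin. In dimension two, no rule beats guessing in the worst case. The method extends to directed acyclic graphs over vector-valued variables.

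*Keywords:* Causal Discovery; Independence of Cause and Mechanism; Random Matrices.

## 1 Introduction

Deciding from observational data which of two variables causes the other is a basic task of causal discovery. Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ satisfy $Y=AX+E$, with noise $E$ independent of $X$. If the variables are Gaussian, there is always a second representation $X=\tilde AY+\tilde E$ with $\tilde E$ independent of $Y$. Methods based on non-Gaussianity (Shimizu et al., 2006) or nonlinearity (Hoyer et al., 2009) therefore do not apply. Linear models between vectors are nevertheless a natural description of filtered images, climate fields and groups of sensors.

Janzing et al. (2010) observed that the covariance matrix can still reveal the direction if $A$ is oriented independently of the covariance of the cause. Their *trace method* relies on concentration of measure in high dimension. They showed that the wrong direction is detectable without noise, and in one special noisy model. They left two questions to simulation: whether moderate dimension is enough, and whether the effect survives general noise.

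We give a mathematical answer using a different statistic. For $p=q$ it has a simple description. In each direction, take the covariance of the presumed cause, the Gram matrix of the regression coefficients, and the residual covariance. Add up the absolute log-ratios of all pairs of eigenvalues within each matrix, and choose the direction with the smaller total.

Our main contribution is a necessary and sufficient condition for identifiability in every fixed pair of dimensions. The statistic equals an explicit deterministic asymmetry up to a fluctuation that is bounded uniformly over all spectra, and no procedure can be reliable while this asymmetry stays bounded. We then determine exactly which dimensions allow identification from separated eigenvalues alone. We also obtain a test that is valid in finite dimension and an algorithm that recovers a whole causal graph.

Section 2 fixes notation and reviews earlier work. Section 3 defines the statistic and states the identifiability results. Section 4 treats estimation from samples, and Section 5 treats testing and graph recovery. All proofs are in the appendices.

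## 2 Background

### 2.1 Problem Setup

Let $(X,Y)$ be centered and Gaussian with positive definite covariance $\Sigma$. Put $r=\min(p,q)$ and $d=\max(p,q)$, and suppose that $\Sigma_{YX}$ has rank $r$. The forward parameters are
$$C=\Sigma_{XX},\qquad A=\Sigma_{YX}C^{-1},\qquad N=\Sigma_{YY}-ACA^\top .$$
Their *log-spectra* form a triple $\theta=(c,t,f)$, where

- $c\in\mathbb R^p$ lists the logarithms of the eigenvalues of $C$;
- $t\in\mathbb R^r$ lists the logarithms of the squared singular values of $A$;
- $f\in\mathbb R^q$ lists the logarithms of the eigenvalues of $N^{-1}$.

Each vector is in non-increasing order. Exchanging $X$ and $Y$ gives the backward parameters $(\tilde C,\tilde A,\tilde N)$ and their log-spectra $\tilde\theta$.

We use the maximum norm for log-spectra and the operator norm for matrices. The superscript $\downarrow$ sorts each vector of a triple into non-increasing order. For $\gamma>1$, a vector $z$ is *$\gamma$-separated* if $z_i-z_{i+1}\ge\log\gamma$ for all $i$. We write $D(z)$ for the diagonal matrix with entries $e^{z_i/2}$, rectangular where the context requires.

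Except in Section 4, a rule observes $\Sigma$ exactly and may be randomized. Such a rule can simulate Gaussian data, so our lower bounds hold for every sample size. The upper bounds based on $\Sigma$ do not use Gaussianity.

### 2.2 The Trace Method

The trace method computes
$$T_{X\to Y}=\log\frac{p\operatorname{Tr}(ACA^\top)}{\operatorname{Tr}(C)\operatorname{Tr}(AA^\top)}$$
and its backward analogue, and prefers the direction whose value is closer to zero. Janzing et al. (2010) prove that the forward value concentrates at zero in high dimension when $C$ is randomly rotated. They show that the backward value is then negative for noiseless models with an invertible anisotropic mechanism. They also show that it is positive when $A$ is orthogonal, the noise is isotropic and the cause is anisotropic. These two effects have opposite signs, so they do not combine into a guarantee for general noise.

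### 2.3 Related Work

Zscheischler et al. (2011) extend the trace method to fewer samples than dimensions using free probability, with an asymptotic theory for the noiseless case. Jambulapati et al. (2023) sharpen its concentration bounds and study a ridge-regularized version. Besserve et al. (2018) place it in a general framework of group invariance. To our knowledge, none of these works characterizes when noisy models of fixed dimension can be oriented. Peters and Bühlmann (2014) identify Gaussian models by assuming equal noise variances. Our conditions do not compare the scales of different variables.

Several of our ingredients are classical. We use canonical correlations (Hotelling, 1936) and the singular value inequalities of Weyl (1949) and Horn (1950). That singular values nearly multiply for ill-conditioned matrices in general position is familiar from the theory of linear groups (Benoist, 1997). The law of minors in Lemma A.4 is a form of the product formula of Gindikin and Karpelevich (1962), and we include an elementary proof. Our statistic is a log Bayes factor for priors that treat cause and mechanism as independent, an approach developed in other models by Dhir et al. (2024). The reduction from graphs to pairs follows Peters et al. (2014).

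## 3 Spectral Asymmetry between Cause and Effect

A *forward model* is defined by the following two assumptions. A *backward model* is defined by exchanging $X$ and $Y$.

**Assumption 1.** The covariances $C$ and $N$ are fixed and positive definite.

**Assumption 2.** The mechanism is $A=UD(t)V$, where $t\in\mathbb R^r$ is fixed and $U\in O(q)$, $V\in O(p)$ are independent and Haar distributed.

The simulations of Janzing et al. (2010) and Zscheischler et al. (2011) use mechanisms with this two-sided invariance, while their theorems rotate only the cause. For isotropic noise the two formulations agree up to a rotation of $Y$. Exact invariance is not essential for our upper bounds. If $(U,V)$ has density at most $b$ relative to Haar measure, each bivariate error bound is multiplied by $b$.

### 3.1 The Log-Volume Score

Let $h=(p+q+1)/2$. With each sum running over the entries of its vector, define
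$$L(c,t,f)=\sum_i(2h-i)\,c_i+\sum_i(h-i)\,t_i-\sum_i i\,f_i,\qquad \Delta=L(\tilde\theta)-L(\theta).\tag{1}$$
The *sign rule* announces $X\to Y$ if $\Delta>0$, and $Y\to X$ otherwise. The score $L$ measures the logarithmic volume of the set of covariance matrices with given spectra (Lemma A.6).

When $p=q$, put $\operatorname{sp}(\theta)=\sum_{z\in\{c,t,f\}}\sum_{i<j}(z_i-z_j)$. Collecting coefficients gives
$$L(\theta)=\tfrac12\operatorname{sp}(\theta)+\frac d2\log\frac{\det(\Sigma_{YX})^2}{\det\Sigma}+h\log\det\Sigma .$$
The last two terms are symmetric in $X$ and $Y$. Hence $2\Delta=\operatorname{sp}(\tilde\theta)-\operatorname{sp}(\theta)$, which is the rule described in the introduction.

### 3.2 The Asymmetry of a Model

Given a triple $\theta$, not necessarily sorted, set
$$s_i=c_i+t_i+f_i,\qquad v_i=\log(1+e^{s_i})\qquad(i\le r),$$
and $v_i=0$ for $i>r$. Thus $s_i$ is the log signal-to-noise ratio of a scalar model built from the $i$th entries. Reversing each scalar model by Bayes' rule gives the triple $\theta^*$ with
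$$c^*_i=v_i-f_i\ \ (i\le q),\qquad f^*_i=v_i-c_i\ \ (i\le p),\qquad t^*_i=s_i-c^*_i-f^*_i\ \ (i\le r).$$
Reversal can put the entries out of order. The *asymmetry* measures by how much:
$$\mathcal A(\theta)=\sum_{z\in\{c^*,t^*,f^*\}}\ \sum_{i<j,\ i\le r}(z_j-z_i)_+ .\tag{2}$$

Table 1 shows where it comes from. The first two rows correspond to the two effects found by Janzing et al. (2010), which now enter with the same sign.

**Table 1.** Contribution of a pair $i<j\le r$ to $\mathcal A(\theta)$ for sorted $\theta$. The first two rows are accurate to within $2\log2$.

| Signal-to-noise ratios | Contribution |
|---|---|
| Both at least one | $t_i-t_j$ |
| Both at most one | $(c_i-c_j)+(f_i-f_j)$ |
| On opposite sides of one | May vanish even for large gaps |

We also use a quantity that does not depend on the overall noise level:
$$\mathcal A_0(\theta)=\min_{0\le k\le r}\Big\{\sum_{i<j\le k}(t_i-t_j)+\sum_{k<i<j\le r}(c_i-c_j+f_i-f_j)\Big\}.$$
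Finally, let
$$\nu=p(p-1)+q(q-1),\qquad w=\max\{1,(|p-q|+1)/2\}.$$

**Theorem 3.1.** *In every forward model there is a random variable $Z\ge0$, stochastically dominated by $\chi^2_\nu$, such that almost surely*

1. $\Delta\ge-wZ$;
2. $|\Delta-\mathcal A(\theta)|\le28d^2(d+Z)$;
3. $\Delta\ge\mathcal A_0(\theta)-r^2-(w+2)Z$.

Part 1 says that strong evidence for the wrong direction is unlikely, whatever the spectra. Part 2 locates the statistic in fixed dimension. Part 3 remains useful when the dimension grows.

**Corollary 3.1.1.** *Let $p=q=d\ge3$. Suppose that $t$ is $\gamma$-separated, and that at least one of $c$ and $f$ is $\gamma$-separated. Then*
$$\mathbb P(\Delta\le0)\le\exp\Big(d^2-\frac{d^3\log\gamma}{520}\Big).$$

In particular, if the cause and the mechanism have separated spectra, the noise covariance may be arbitrary. The error vanishes in dimension three as $\gamma\to\infty$. It also vanishes as $d\to\infty$ for any fixed rate of geometric decay.

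### 3.3 A Matching Lower Bound

A rule that knew $\theta$ exactly could simply check whether the observed forward spectra equal it. We therefore require a rule to work on a neighborhood of $\theta$.

**Theorem 3.2.** *There is a constant $K$, depending only on $p$ and $q$, with the following property. Let $\theta_0$ be any sorted triple. Suppose that a rule announces $X\to Y$ with probability at least $1/2$ in every forward model with $\|\theta-\theta_0\|\le1$. Then it announces $X\to Y$ with probability at least $e^{-\mathcal A(\theta_0)-K}$ in some backward model whose log-spectra are within $K$ of $\theta_0^{*\downarrow}$.*

Fix $p$ and $q$. Call a sequence of sorted triples $(\theta_k)$ *identifiable* if there are rules whose probability of announcing $X\to Y$ tends to one uniformly over forward models with $\|\theta-\theta_k\|\le1$, and to zero uniformly over all backward models.

**Corollary 3.2.1.** *The sequence $(\theta_k)$ is identifiable if and only if $\mathcal A(\theta_k)\to\infty$.*

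### 3.4 Relationship between Dimension and Identifiability

Let $\mathcal R(\gamma)$ be the minimax probability of choosing the wrong direction, over all forward and backward models whose three log-spectra are $\gamma$-separated.

**Theorem 3.3.** *Fix $p$ and $q$.*

1. *If $\min(p,q)\ge2$ and $\max(p,q)\ge3$, then $\mathcal R(\gamma)\le K\gamma^{-1/K}$ for a constant $K=K(p,q)$. The sign rule satisfies this bound.*
2. *If $p=q=2$, then $\mathcal R(\gamma)=1/2$ for every $\gamma$.*
3. *If $\min(p,q)=1$, then $\inf_\gamma\mathcal R(\gamma)>0$.*

Table 1 explains the threshold. Among three signal-to-noise ratios, two lie on the same side of one, and that pair contributes to the asymmetry. With only two ratios there may be no such pair. The trace method does not share this guarantee.

**Theorem 3.4.** *Fix $p=q=d\ge3$ and consider forward models with*
$$c=t=f=\big(M,\,-M,\,-M-\sqrt M,\,\dots,\,-M-(d-2)\sqrt M\big).$$
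*As $M\to\infty$, we have $\mathbb P(\Delta>0)\to1$, whereas $\mathbb P(|T_{X\to Y}|<|T_{Y\to X}|)\to1/2$.*

## 4 Estimation

### 4.1 Plug-in Estimator

Given $n$ independent observations, let $\hat\Delta$ be the statistic (1) computed from their second moment matrix $\hat\Sigma$. Write $\sigma_r$ for the $r$th singular value, and define
$$\kappa(\Sigma)=\max\Big\{1,\ \frac{\|N\|\,\|C^{-1}\|}{\sigma_r(A)^2},\ \frac{\|\tilde N\|\,\|\tilde C^{-1}\|}{\sigma_r(\tilde A)^2}\Big\}.$$

**Theorem 4.1.** *There is an absolute constant $K$ such that, for every $\Sigma$ and $\beta\in(0,1)$, if $n\ge Kd^4\kappa(\Sigma)\,(d+\log(2/\beta))$, then $|\hat\Delta-\Delta|\le1$ with probability at least $1-\beta$.*

Computing $\hat\Delta$ requires two regressions and six spectral decompositions.

### 4.2 Limitations

The sample size in Theorem 4.1 grows with ill-conditioning, and we do not claim that it is optimal. The numerical constants in Section 3 are conservative. Our characterization concerns fixed dimension, and our bounds are uninformative for nearly isotropic matrices of growing dimension. As with the trace method, the units within each vector must be meaningful, since rescaling individual coordinates changes the spectra. We also assume that there is no hidden common cause.

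## 5 Hypothesis Testing and Graph Recovery

### 5.1 Testing a Direction

Consider the null hypothesis that $\Sigma$ comes from a backward model, with no restriction on its spectra. Let $\chi^2_{\nu,1-\alpha}$ denote the $(1-\alpha)$ quantile of $\chi^2_\nu$.

**Theorem 5.1.** *The test that rejects when $\Delta>w\chi^2_{\nu,1-\alpha}$ has Type I error at most $\alpha$. In a forward model its Type II error is at most*
$$\mathbb P\big(28d^2(d+\chi^2_\nu)\ge\mathcal A(\theta)-w\chi^2_{\nu,1-\alpha}\big).$$

For fixed $\nu>0$, we have $\chi^2_{\nu,1-\alpha}\sim2\log(1/\alpha)$ as $\alpha\to0$. Thus, when $|p-q|\le1$ and $\mathcal A\to\infty$, the test has power tending to one at level $e^{-a\mathcal A}$ for every fixed $a\in(0,1/2)$. By Theorem 3.2, no test can achieve this uniformly near $\theta$ for $a>1$.

### 5.2 Recovering a Graph

Let $X_1,\dots,X_m\in\mathbb R^d$ follow a directed acyclic graph, with
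$$X_j=\sum_{i\in\operatorname{pa}(j)}A_{ji}X_i+E_j .$$
The noises are independent, with fixed positive definite covariances $N_j$. The matrices $A_{ji}$ are independent and each satisfies Assumption 2.

**Algorithm 1** (Graph recovery from the covariance matrix). Start with $W=\{1,\dots,m\}$, and repeat until $W$ is empty.

1. For $j\in W$, let $\operatorname{nb}(j)$ be the set of $i\in W\setminus\{j\}$ for which the $(i,j)$ block of $\operatorname{Cov}(X_W)^{-1}$ is nonzero.
2. For $i\in\operatorname{nb}(j)$, compute $\Delta$ from the covariance of $(X,Y)=(X_i,X_j)$ conditional on $X_{\operatorname{nb}(j)\setminus\{i\}}$. Say that $j$ *passes* if all these values are defined and positive.
3. Take the smallest $j$ that passes, declare $\operatorname{nb}(j)$ to be its parents, and remove it from $W$. Report failure if no node passes.

**Theorem 5.2.** *Let $d\ge3$, and suppose that the log-spectra of all $A_{ji}^\top A_{ji}$ and all $N_j^{-1}$ are $\gamma$-separated. Then Algorithm 1 returns the true graph with probability at least $1-2m^2\exp(d^2-d^3\log\gamma/520)$.*

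The algorithm thus distinguishes graphs within a Markov equivalence class. For fixed $\gamma$, a node dimension of order $(\log m)^{1/3}$ suffices.

## 6 Conclusion

For randomly oriented linear mechanisms in fixed dimension, one explicit function of the spectra decides whether the causal direction is identifiable. Anisotropy of the mechanism provides evidence where the signal dominates, and anisotropy of the cause or noise provides evidence where the noise dominates. The log-volume score collects both. It remains to find the exact error exponent, which for equal dimensions lies between $\mathcal A/2$ and $\mathcal A$, and the optimal number of samples.

# Supplementary Material

## A Preliminary Results

We repeatedly use two standard facts. Every $k\times k$ minor of a matrix is at most $\sigma_1\cdots\sigma_k$ in absolute value, and this product of singular values is submultiplicative. We write $B_{[k]}$ for the leading $k\times k$ block of a matrix $B$.

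The first three lemmas are deterministic. We begin by relating the asymmetry to the score.

**Lemma A.1.** *The map $\theta\mapsto\theta^*$ is a $5$-Lipschitz involution that preserves Lebesgue measure. The function $L$ is $4d^2$-Lipschitz. If the entries of $c$ and $f$ with index above $r$ are non-increasing, then*
$$L(\theta^{*\downarrow})-L(\theta)=\mathcal A(\theta).$$

*Proof.* Replace $t$ by $s$, a linear change of coordinates with determinant one. The map then fixes $s$ and sends $(c,f)$ to $(v-f,v-c)$. It is therefore a measure-preserving involution. Both $v_i$ and $s_i-2v_i$ are $1$-Lipschitz in $s_i$, and $t_i^*=s_i-2v_i+c_i+f_i$. This gives the constant $5$. The absolute coefficients of $L$ sum to at most $d(2d+1)+d^2/2\le4d^2$.

For $i\le r$, the terms of $L$ with index $i$ sum to $(h-i)s_i+h(c_i-f_i)$, which the map preserves. Now reverse the order of the entries of $\theta^*$ with index above $r$. This sends index $i$ to $2h-i$ and makes those entries non-increasing. An entry $c_i$ has become the entry $-c_i$ of $f^*$ at position $2h-i$, so it still contributes $(2h-i)c_i$. Likewise, an entry $f_i$ still contributes $-if_i$. The resulting triple therefore has score $L(\theta)$.

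For $z\in\mathbb R^l$, we have $\sum_i(l-i)z_i=\sum_{i<j}z_i$, and sorting changes this to $\sum_{i<j}\max(z_i,z_j)$. Sorting thus increases $L$ by $\sum_{i<j}(z_j-z_i)_+$. Pairs with both indices above $r$ contribute zero, and the other pairs give (2). ∎

Next, we put the forward and backward parameters in triangular form simultaneously.

**Lemma A.2.** *After orthogonal changes of basis in $\mathbb R^p$ and $\mathbb R^q$, there are upper triangular matrices $R_X,R_Y$ with unit diagonal and a triple $\theta'=(c',t',f')$ such that $C=B_cB_c^\top$ and $N^{-1}=B_f^\top B_f$, where*
$$B_c=R_X^{-1}D(c'),\qquad A=R_Y^{-1}D(t')R_X,\qquad B_f=D(f')R_Y.\tag{3}$$
*The backward parameters have the same form, with $R_X$ and $R_Y$ exchanged and $\theta'$ replaced by $\theta'^*$. Moreover:*

1. *If $\rho_1\ge\dots\ge\rho_r$ are the canonical correlations, then $s'_i=c'_i+t'_i+f'_i=\log\{\rho_i^2/(1-\rho_i^2)\}$. The numbers $e^{s_i'}$ are the squared singular values of $N^{-1/2}AC^{1/2}$.*
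2. *Rows of $R_X$ and $R_Y$ with index above $r$ vanish off the diagonal.*
3. *The entries $c_i'$ and $f_i'$ are non-increasing for $i>r$. The corresponding numbers $e^{c'_i}$ are the eigenvalues of the quadratic form $C$ on $C^{-1}\ker A$, and the numbers $e^{-f'_i}$ are those of $N$ on $\ker A^\top$.*

*Proof.* The singular value decomposition of $\Sigma_{YY}^{-1/2}\Sigma_{YX}\Sigma_{XX}^{-1/2}$ gives invertible matrices $\Omega_X,\Omega_Y$ with
$$\Omega_X\Sigma_{XX}\Omega_X^\top=I,\qquad\Omega_Y\Sigma_{YY}\Omega_Y^\top=I,\qquad\Omega_Y\Sigma_{YX}\Omega_X^\top=\Gamma,$$
where $\Gamma$ is rectangular diagonal with entries $\rho_i\in(0,1)$.

The rows of $\Omega_X$ with index above $r$ span $\ker\Sigma_{YX}=C^{-1}\ker A$. Those of $\Omega_Y$ span $\ker A^\top$, on which the forms $\Sigma_{YY}$ and $N$ agree. Mixing these rows by an orthogonal matrix preserves the three identities. We may therefore take them mutually orthogonal, and in any order.

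Apply Gram–Schmidt to the rows from last to first, and use the resulting orthonormal bases. This gives $\Omega_X=D(-x)R_X$ and $\Omega_Y=D(-y)R_Y$ for some vectors $x,y$, and property 2 holds. The identities above imply
$$C=\Omega_X^{-1}\Omega_X^{-\top},\qquad A=\Omega_Y^{-1}\Gamma\Omega_X,\qquad N^{-1}=\Omega_Y^\top(I-\Gamma\Gamma^\top)^{-1}\Omega_Y .$$
Put $v'_i=-\log(1-\rho_i^2)$ for $i\le r$, and $v'_i=0$ otherwise. Then (3) holds with
$$c'_i=x_i,\qquad t'_i=y_i-x_i+\log\rho_i^2,\qquad f'_i=v'_i-y_i .$$
Since $B_fAB_c=D(s')$, property 1 follows. We have $v_i'=\log(1+e^{s_i'})$, so exchanging $x$ and $y$ produces exactly $\theta'^*$.

Finally, the trailing rows of $\Omega_X$ are orthonormal for $C$ and orthogonal in the Euclidean sense, with squared lengths $e^{-x_i}$. The eigenvalues of $C$ on their span are therefore $e^{x_i}$. The same argument applies to $\Omega_Y$, and a suitable order of the rows gives property 3. ∎

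Fix such a representation. For $z\in\{c,t,f\}$, define the *defects*
$$\delta^z_k=\sum_{i\le k}(z_i-z'_i),\qquad\delta=\sum_z\sum_k\delta_k^z,$$
where $k$ runs up to the length of $z$. The matrices in (3) are upper triangular, so their principal minors are products of diagonal entries. The bound on minors gives $\delta^z_k\ge0$. Taking determinants gives $\delta^c_p=\delta^f_q=0$, and also $\delta^t_r=0$ when $p=q$.

**Lemma A.3.** *We have $\Delta\ge\mathcal A(\theta')-w\delta$. Furthermore,*
$$\|\theta-\theta'\|\le\delta,\qquad\|R_X^{\pm1}\|,\|R_Y^{\pm1}\|\le4^de^{\delta/2},\qquad\|\tilde\theta-\theta^{*\downarrow}\|\le6d+7\delta .$$

*Proof.* Lemma A.1 applied to $\theta'$ gives
$$\Delta=\big[L(\tilde\theta)-L(\theta'^{*\downarrow})\big]+\mathcal A(\theta')-\big[L(\theta)-L(\theta')\big].\tag{4}$$
Summation by parts yields
$$L(\theta)-L(\theta')=\sum_{k<p}\delta_k^c+\sum_{k<r}\delta_k^t+\sum_{k<q}\delta_k^f+(h-r)\delta_r^t.\tag{5}$$
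Since $0<h-r\le w$, this is at most $w\delta$. The first bracket in (4) has the same expansion. Its terms are nonnegative, because the product of any $k$ diagonal entries of a backward triangular factor is one of its minors. This proves the first claim.

The bound on $\theta-\theta'$ follows from $z_k-z_k'=\delta_k^z-\delta_{k-1}^z$.

For $k\le r$ and $j>k$, take the minor with rows $1,\dots,k$ and columns $1,\dots,k-1,j$. In the matrices $B_f=D(f')R_Y$ and $B_fA=D(f')D(t')R_X$, these minors give
$$|(R_Y)_{kj}|\le e^{\delta^f_k/2},\qquad|(R_X)_{kj}|\le e^{(\delta_k^f+\delta^t_k)/2}.$$
An entry of the inverse of a unit triangular matrix is a signed sum over at most $2^d$ increasing chains of indices. Each term is a product of entries from distinct rows, and so is at most $e^{\delta/2}$ in absolute value. All four norms are therefore at most $d2^de^{\delta/2}\le4^de^{\delta/2}$.

Each backward factor is a diagonal matrix multiplied by at most two of these matrices. Hence
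$$\|\tilde\theta-\theta'^{*\downarrow}\|\le4\log(4^de^{\delta/2})\le6d+2\delta .$$
Sorting is $1$-Lipschitz, so $\|\theta'^{*\downarrow}-\theta^{*\downarrow}\|\le5\delta$. The last claim follows. ∎

It remains to control $\delta$ in a forward model. For $V\in O(p)$, let $Z(V)=-\sum_{k=1}^p\log\det(V_{[k]})^2$.

**Lemma A.4.** *If $V$ is Haar distributed, then $Z(V)$ is stochastically dominated by $\chi^2_{p(p-1)}$.*

*Proof.* We use induction on $p$, the case $p=1$ being trivial. Let $g$ be the last column of $V$. Choose an orthogonal matrix $H=H(g)$ whose last column is $g$ and whose block $H_{[p-1]}$ is lower triangular. Then $V=H\operatorname{diag}(V',1)$, where $V'$ is Haar distributed on $O(p-1)$ and independent of $g$.

For $k<p$, triangularity gives $V_{[k]}=H_{[k]}V'_{[k]}$. Orthonormality of the first $k$ rows of $H$ gives $\det(H_{[k]})^2=1-\sum_{i\le k}g_i^2$.

Let $G_l$ be the sum of the last $l$ squared coordinates of $g$. Since $g$ is uniform on the sphere, the ratios $b_l=G_l/G_{l+1}$ are independent with laws $\operatorname{Beta}(l/2,1/2)$. Therefore
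$$Z(V)=Z(V')-\sum_{l=1}^{p-1}\log G_l=Z(V')+\sum_{l=1}^{p-1}(-l\log b_l).$$
The density of $b_l$ is an increasing function times the $\operatorname{Beta}(l/2,1)$ density, so $\mathbb P(b_l\le x)\le x^{l/2}$. Each of the $p-1$ new terms is thus dominated by $\chi^2_2$. Independence completes the induction. ∎

**Lemma A.5.** *In every forward model, $\delta\le Z$ for a random variable $Z$ that is stochastically dominated by $\chi^2_\nu$.*

*Proof.* Work in bases in which $C^{1/2}=D(c)$ and $N^{-1/2}=D(f)$. The matrices $U,V$ remain independent and Haar distributed. Take a QR decomposition $D(t)V=QB$, with $Q\in O(q)$ and $B$ upper triangular. Then $A=U'B$, where $U'=UQ$ is Haar distributed and independent of $V$. We show that $\delta\le Z(U')+Z(V)$, after which Lemma A.4 applies.

*Indices $k\le r$.* The product $\prod_{i\le k}B_{ii}^2$ is the Gram determinant of the first $k$ columns of $D(t)V$. By Cauchy–Binet, it is at least $e^{t_1+\dots+t_k}\det(V_{[k]})^2$. The squared leading minor of $N^{-1/2}AC^{1/2}=D(f)U'BD(c)$ is therefore at least
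$$e^{s_1+\dots+s_k}\det(U'_{[k]})^2\det(V_{[k]})^2 .$$
It is at most $e^{s'_1+\dots+s_k'}$ by Lemma A.2. Thus
$$\delta_k^c+\delta_k^t+\delta_k^f\le-\log\det(U'_{[k]})^2-\log\det(V_{[k]})^2 .$$

*Indices $r<k<p$.* Let the columns of $J$ be the last $p-k$ rows of $V$. They lie in $\ker A$. Apply Cauchy interlacing to the range of $C^{-1}J$, which is a subspace of $C^{-1}\ker A$. By Lemma A.2,
$$\exp\Big(\sum_{i>k}c'_i\Big)\le\frac{\det(J^\top C^{-1}J)}{\det(J^\top C^{-2}J)}\le\frac1{\det(J^\top C^{-1}J)}\le\frac{\exp(\sum_{i>k}c_i)}{\det(V_{[k]})^2}.$$
The second inequality uses $J^\top C^{-2}J\succeq(J^\top C^{-1}J)^2$. The third uses Cauchy–Binet and the fact that complementary minors of an orthogonal matrix have equal absolute values. Since $\delta_k^c=\sum_{i>k}(c_i'-c_i)$, we obtain $\delta^c_k\le-\log\det(V_{[k]})^2$.

*Indices $r<k<q$.* Let $J$ consist of the last $q-k$ columns of $U'$, which lie in $\ker A^\top$. Interlacing and Cauchy–Binet give
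$$\exp\Big(-\sum_{i>k}f'_i\Big)\ge\det(J^\top NJ)\ge\exp\Big(-\sum_{i>k}f_i\Big)\det(U'_{[k]})^2 .$$
Hence $\delta_k^f\le-\log\det(U'_{[k]})^2$. Summing over $k$ proves the claim. ∎

The last lemma shows that $\Delta$ is a log-likelihood ratio. For a sorted triple, put
$$\omega(\theta)=\prod_{z\in\{c,t,f\}}\prod_{i<j}(1-e^{z_j-z_i})\le1 .$$

**Lemma A.6.** *Draw a sorted triple $\theta$ with density $\pi(\theta)\omega(\theta)$. Give $C$ and $N$ independent Haar eigenvectors, and draw $A$ as in Assumption 2. Then $\Sigma$ has Lebesgue density $a_{p,q}\,\pi(\theta)e^{-L(\theta)}$, where the constant satisfies $a_{p,q}=a_{q,p}$.*

*Proof.* Up to constants, Lebesgue measure on symmetric matrices is $\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda$ times Haar measure on the eigenvectors. On $q\times p$ matrices it is $\prod_{i<j}|\sigma_i^2-\sigma_j^2|\prod_i\sigma_i^{|p-q|}\,d\sigma$ times Haar measure on the singular vectors (Edelman and Rao, 2005). Also, $\Sigma_{YX}=AC$ and $\Sigma_{YY}=N+ACA^\top$ give $d\Sigma=(\det C)^q\,dC\,dA\,dN$.

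Pass to logarithmic coordinates and extract the larger term from each difference, leaving the factor $\omega(\theta)$. The resulting exponents of $e^{c_i}$, $e^{t_i}$ and $e^{f_i}$ are
$$p-i+1+q,\qquad r-i+\tfrac12(|p-q|+1),\qquad-i .$$
These are the coefficients in (1). Hence $d\Sigma$ is a constant times $e^{L(\theta)}\omega(\theta)\,d\theta$ times the Haar measures. The constant is a product of three factors, depending on $p$, on $q$ and on the unordered pair $\{p,q\}$, so it is symmetric. ∎

## B Proofs

### B.1 Upper Bounds

**Proof of Theorem 3.1.** Take $Z$ from Lemma A.5. Part 1 follows from Lemma A.3 and $\mathcal A(\theta')\ge0$. For part 2, Lemmas A.1 and A.3 give
$$|\Delta-\mathcal A(\theta)|=|L(\tilde\theta)-L(\theta^{*\downarrow})|\le4d^2(6d+7Z).$$

For part 3, let $k$ be the number of canonical correlations with $\rho_i^2\ge1/2$. From the proof of Lemma A.2,
$$t_i'^*=2\log\rho_i^2-t_i',\qquad c_i'^*=v_i'-f'_i,\qquad f_i'^*=v_i'-c_i'.$$
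We have $\log\rho_i^2\in[-\log2,0]$ for $i\le k$, and $v'_i\in[0,\log2]$ for $i>k$. In (2), keep the pairs $i<j\le k$ for $t'^*$ and the pairs $k<i<j\le r$ for the other two vectors. This gives
$$\mathcal A(\theta')\ge\sum_{i<j\le k}(t'_i-t'_j)+\sum_{k<i<j\le r}(c'_i-c'_j+f'_i-f'_j)-r(r-1)\log2 .$$
For any $a<b$, summation by parts with $\delta_0^z=0$ shows that
$$\sum_{a<i<j\le b}\big[(z_i-z_j)-(z'_i-z'_j)\big]=2\sum_{a<l<b}\delta_l^z-(b-a-1)(\delta_a^z+\delta_b^z)\le2\sum_l\delta^z_l .$$
Removing the primes therefore costs at most $2\delta$, so $\mathcal A(\theta')\ge\mathcal A_0(\theta)-r^2-2\delta$. Lemma A.3 completes the proof. ∎

**Proof of Corollary 3.1.1.** Since $\sum_{i<j\le k}(j-i)=(k^3-k)/6$ and $d\ge3$,
$$\mathcal A_0(\theta)\ge\min_k\frac{k^3+(d-k)^3-d}{6}\log\gamma\ge\frac{d^3-4d}{24}\log\gamma\ge\frac{5d^3}{216}\log\gamma .$$
Here $w=1$, so $\Delta\le0$ implies $Z\ge(\mathcal A_0-d^2)/3$. We have $\mathbb Ee^{Z/4}\le2^{\nu/2}\le2^{d^2}$. Markov's inequality bounds the probability by
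$$\exp\big\{(\log2+1/12)d^2-\mathcal A_0/12\big\},$$
which is at most the stated quantity. ∎

### B.2 Lower Bounds and Dimension Thresholds

**Proof of Theorem 3.2.** Let $P$ be the mixture of forward models in Lemma A.6 for which $\pi$ is constant on the sorted triples within distance one of $\theta_0$, and zero elsewhere.

This set contains every triple obtained by adding to the $i$th entry of each vector of $\theta_0$ a number in $[1-i/d,\ 1-i/d+1/(2d)]$. These triples form a box of volume at least $(2d)^{-3d}$, and their consecutive gaps are at least $1/(2d)$. The integral of $\omega$ over the set is thus bounded below, and the nonzero value of $\pi$ is bounded above, in terms of $d$ only.

Put $K_1=6d+28\nu+5$. Let $\tilde P$ be the analogous mixture of backward models, with $\tilde\pi$ constant on the sorted triples within $K_1$ of $\theta_0^{*\downarrow}$. Since $\omega\le1$, this constant is at least $(2K_1)^{-3d}$.

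Let $\mathcal G$ be the set of covariance matrices with $\|\theta-\theta_0\|\le1$ and $\|\tilde\theta-\theta_0^{*\downarrow}\|\le K_1$. By Markov's inequality, $Z\le4\nu$ with probability at least $3/4$. Lemmas A.1, A.3 and A.5 then give $P(\mathcal G)\ge3/4$.

On $\mathcal G$, Lemma A.1 gives $\Delta\le\mathcal A(\theta_0)+4d^2(K_1+1)$. By Lemma A.6,
$$\frac{d\tilde P}{dP}=\frac{\tilde\pi(\tilde\theta)}{\pi(\theta)}\,e^{-\Delta}\ge e^{-\mathcal A(\theta_0)-K_2}\quad\text{on }\mathcal G,$$
where $K_2$ depends only on $p,q$.

Under $P$, the probability that $\Sigma\in\mathcal G$ and the rule announces $X\to Y$ is at least $1/4$. Under $\tilde P$, it is therefore at least $e^{-\mathcal A(\theta_0)-K_2}/4$. The same bound holds for some backward model in the mixture. ∎

**Proof of Corollary 3.2.1.** By Lemma A.1, $\mathcal A$ is $24d^2$-Lipschitz on sorted triples. If $\mathcal A(\theta_k)\to\infty$, announce $X\to Y$ when $\Delta>\mathcal A(\theta_k)/2$. Theorem 3.1(2) controls the forward error. Theorem 3.1(1), with the variables exchanged, controls the backward error. If instead $\mathcal A(\theta_k)$ is bounded along a subsequence, Theorem 3.2 rules out identifiability. ∎

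The next two proofs use an elementary limit. Let $R,R'$ be bounded upper triangular matrices with unit diagonal, and suppose that $z_1-\max_{i>1}z_i\to\infty$. With $\mathbf e_1$ the first coordinate vector, $R\mathbf e_1=\mathbf e_1$ gives
$$e^{-z_1/2}RD(z)R'=\mathbf e_1\mathbf e_1^\top R'+o(1).\tag{6}$$
We write $\xi$ and $\zeta$ for the squared Euclidean lengths of the first rows of $R_X$ and $R_Y$. Both are at least one. By Lemmas A.3 and A.5, in fixed dimension $R_X^{\pm1}$, $R_Y^{\pm1}$ and $\theta'-\theta$ are bounded in probability, uniformly over forward models.

**Proof of Theorem 3.3.**

*Part 1.* By symmetry, it suffices to consider forward models. Note that $t_i^*=2(s_i-v_i)-t_i$. If $s_2\ge0$, then $s_i-v_i\in[-\log2,0]$ for $i=1,2$, and so $t^*_2-t_1^*\ge\log\gamma-2\log2$.

If $s_2<0$, then $v_2,v_3\in[0,\log2]$. When $p\ge3$ this gives $f_3^*-f_2^*\ge\log\gamma-\log2$. When $q\ge3$ the same holds for $c_3^*-c_2^*$. In all cases $\mathcal A(\theta)\ge\log\gamma-2\log2$. The result follows from Theorem 3.1(2) and $\mathbb Ee^{Z/4}\le2^{\nu/2}$.

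*Part 2.* Let $\theta_M$ have $c=t=f=(M,-M)$. As $M\to\infty$,
$$c^*=f^*=(2M,M)+o(1),\qquad t^*=(-M,-5M)+o(1).$$
Let $\mathcal B$ be the box of radius $\sqrt M$ around $\theta_M$, and let $\mathcal B^*$ be its image under reversal. For large $M$, all triples in both sets are sorted and $\gamma$-separated, and $\omega\to1$ uniformly on them.

Define forward and backward mixtures $P,\tilde P$ by taking $\pi$ constant on $\mathcal B$ and $\tilde\pi$ constant on $\mathcal B^*$. The two sets have equal volume. By Lemma A.6, the ratio of the density of $\tilde P$ to that of $P$ is
$$(1+o(1))\,\mathbf 1\{\tilde\theta\in\mathcal B^*\}\,e^{-\Delta}$$
on the support of $P$.

Under $P$, Lemma A.3 gives $\tilde\theta=\theta^*+O_P(1)$, and hence $\tilde\theta^*=\theta+O_P(1)$. The radius of $\mathcal B$ diverges, so the indicator equals one with probability tending to one.

All gaps of $\theta'$ and $\theta'^*$ diverge in probability. Thus, with probability tending to one, $\theta'^*$ is sorted and $\mathcal A(\theta')=0$. Applying (6) to (3) gives
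$$\delta_1^c=o_P(1),\qquad\delta_1^t=\log\xi+o_P(1),\qquad\delta_1^f=\log\zeta+o_P(1).$$
By (5), the last bracket in (4) equals $\log\xi+\log\zeta+o_P(1)$. The same calculation for the backward factors exchanges $\xi$ and $\zeta$, so the first bracket has the same expansion. Hence $\Delta\to0$ in probability.

The likelihood ratio therefore tends to one under $P$, and the total variation distance between $P$ and $\tilde P$ tends to zero. This gives $\mathcal R(\gamma)\ge1/2$, and a fair coin attains $1/2$.

*Part 3.* Give $c$ and $f$ consecutive gaps equal to $M$, and choose $t_1$ so that $v_1\ge dM$. In each reversed vector, the first entry then exceeds all others by at least $M$. Since $r=1$, we have $\mathcal A(\theta)=0$. The consecutive gaps of $\theta^{*\downarrow}$ are also at least $M$. For large $M$, every model appearing in Theorem 3.2 is thus $\gamma$-separated, and $\mathcal R(\gamma)\ge\min(1/2,e^{-K})$. ∎

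**Proof of Theorem 3.4.** The first claim follows from Corollary 3.1.1 with $\log\gamma=\sqrt M$.

The first entries of $c^*$ and $t^*$ are $2M+o(1)$ and $-M+o(1)$. Their other entries are $M+O(\sqrt M)$ and $-5M+O(\sqrt M)$, respectively. So (6) applies to the forward factors, and to the backward factors for $\tilde C$ and $\tilde A$. It gives
$$T_{X\to Y}=\log(d/\xi)+o_P(1),\qquad T_{Y\to X}=\log(d/\zeta)+o_P(1),$$
and also
$$\frac{\operatorname{Tr}(A^\top N^{-1}A)}{\operatorname{Tr}(N^{-1})\operatorname{Tr}(AA^\top)}=\frac1\zeta+o_P(1).$$

Now work in the eigenbases of $C$ and $N$. Each of $C$, $A$ and $N^{-1}$ is asymptotically of rank one after normalization. Hence $e^{T_{X\to Y}}/d=V_{11}^2+o(1)$, and the last displayed ratio equals $U_{11}^2+o(1)$. The pair of trace statistics therefore converges in law to $(\log(dV_{11}^2),\log(dU_{11}^2))$. These two variables are independent with the same continuous law, which proves the second claim. ∎

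### B.3 Estimation, Testing and Graph Recovery

**Proof of Theorem 4.1.** Write $\kappa=\kappa(\Sigma)$ and $\varepsilon=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|$. For Gaussian data and $n\ge d+\log(2/\beta)$, we have
$$\varepsilon\le K_0\sqrt{(d+\log(2/\beta))/n}$$
with probability at least $1-\beta$, where $K_0$ is absolute (Vershynin, 2018, Theorem 4.6.1). For $K$ large enough, this implies $64d^2\varepsilon\sqrt\kappa\le1$.

Diagonal blocks and Schur complements are monotone in the positive semidefinite order. The estimates of $C,N,\tilde C,\tilde N$ are therefore within factors $1\pm\varepsilon$ of their targets, and their log-eigenvalues are within $2\varepsilon$.

The empirical second moment of $(C^{-1/2}X,N^{-1/2}(Y-AX))$ is $I+H$ with $\|H\|=\varepsilon$. Regressing the second block on the first gives
$$N^{-1/2}(\hat A-A)C^{1/2}=H_{21}(I+H_{11})^{-1}.$$
Thus $\|\hat A-A\|\le2\varepsilon\sqrt\kappa\,\sigma_r(A)$, and each entry of $t$ changes by at most $8\varepsilon\sqrt\kappa$. The same holds for $\tilde A$. Lemma A.1 now gives $|\hat\Delta-\Delta|\le64d^2\varepsilon\sqrt\kappa\le1$. ∎

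**Proof of Theorem 5.1.** Exchanging the variables changes the sign of $\Delta$. Under the null hypothesis, Theorem 3.1(1) therefore gives $\Delta\le wZ$, which proves validity. The Type II bound follows from Theorem 3.1(2). ∎

**Proof of Theorem 5.2.** Let $\eta=\exp(d^2-d^3\log\gamma/520)$. Suppose that $W$ contains the parents of all its members, as it does after any number of correct steps.

An off-diagonal block $(i,j)$ of $\operatorname{Cov}(X_W)^{-1}$ equals
$$-N_i^{-1}A_{ij}-A_{ji}^\top N_j^{-1}+\sum_{l\in W\setminus\{i,j\}}A_{li}^\top N_l^{-1}A_{lj},$$
where absent edges have zero matrices. The nonzero terms are independent and have no atoms. Almost surely, then, $\operatorname{nb}(j)$ consists exactly of the parents of $j$, its children in $W$, and the other parents of those children.

We use the following observation. Let $i\to l$ be an edge, and let $S$ be a set of non-descendants of $l$ that excludes $i$ and contains all other parents of $l$. Conditional on $X_S$, the pair $(X_i,X_l)$ has forward parameters
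$$\big(\operatorname{Cov}(X_i\mid X_S),\ A_{li},\ N_l\big).$$
The first does not depend on $A_{li}$. Conditioning on the other edge matrices and applying Corollary 3.1.1, we find that this pair has $\Delta>0$ with probability at least $1-\eta$.

If $j$ is a sink in $W$, then $\operatorname{nb}(j)=\operatorname{pa}(j)$. The observation applies to each of its parents, so $j$ passes with probability at least $1-m\eta$.

Otherwise, let $l$ be the last child of $j$ in $W$ in a fixed topological order. A proper descendant of $l$ cannot be a parent of $j$, a child of $j$ in $W$, or a parent of such a child. The observation thus applies to the edge $j\to l$ with $S=\operatorname{nb}(j)\setminus\{l\}$. With probability at least $1-\eta$, the statistic for $(X_l,X_j)$ is negative, and $j$ does not pass.

Each step therefore removes the smallest sink and reports its parents correctly, except with probability at most $2m\eta$. The sets $W$ obtained by always removing the smallest sink are deterministic. A union bound over these $m$ sets completes the proof. ∎
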